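# THE SAMPLE COMPLEXITY OF CONVEX COMPOSITIONAL OPTIMIZATION ALONG A GIVEN MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem $\min_x f(g(x))$, where $f$ and $g$ are averages of smooth components, only the composition is convex, and a known finite Markov chain determines the order in which the components can be queried. We determine the number of transitions needed to solve it, chain by chain and at every accuracy $\varepsilon$, up to logarithmic factors and an $\varepsilon^{o(1)}$ change of accuracy. The chain need not be reversible or aperiodic. The answer is not a function of the mixing and hitting times. It is a maximum over families of disjoint, rarely visited sets, each family weighted by the Euclidean norm of its stationary masses. The lower bound replaces the usual worst-case path by a tree of words. It also gives the bound $M^{3/4}\varepsilon^{-1/2}$ for convex averages of $M$ individually smooth functions queried in any order. We apply the result to random walks on networks.

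## 1 INTRODUCTION

This paper concerns the convex program

$$\min_{x\in X}\{F(x)=f(g(x))\},\qquad f=\sum_{i=1}^M\pi_if_i,\qquad g=\sum_{i=1}^M\pi_ig_i, \tag{1}$$

with *outer components* $f_i:\Re^m\mapsto\Re$ and *inner components* $g_i:\Re^n\mapsto\Re^m$. The objective $F$ is convex, but no other function in (1) has to be. The weights $\pi_i$ form the stationary distribution of a Markov chain $\{i_t\}$. At time $t$, only the components with index $i_t$ can be queried.

Compositional optimization with Markov noise was introduced by (Wang and Liu 2016), who name this incremental problem as an instance. They obtain the error $\mathcal O(T^{-1/6})$ after $T$ samples, conjecture $\mathcal O(T^{-1/4})$, and conclude that dependence slows their method down. The underlying question is how much the dependence must cost. A bound in terms of the mixing rate answers it only for the worst chain with that rate. We answer it for each chain.

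Take disjoint sets of states $A_1,\dots,A_r$, each of which the chain needs about $h$ steps to reach, and let $\delta^2=\sum_l\pi(A_l)^2$. We show that if $\delta$ exceeds a constant multiple of $\varepsilon$, then every algorithm needs order $h\sqrt{\delta/\varepsilon}$ transitions. We also give an algorithm that nearly attains the largest of these bounds. For example, a random walk on the three-dimensional torus has mixing time of order $M^{2/3}$, and yet at high accuracy it is essentially as good as independent sampling.

Guarantees for Markov sampling are usually stated through the mixing time; see (Duchi et al. 2012), (Dorfman and Levy 2022) and (Beznosikov et al. 2023), whose lower bounds use specially chosen chains. Variance reduction along a trajectory is studied by (Even 2023), (Zhu, Heath, and Mitra 2026) and (Peng 2026). The closest lower bound is that of (Even 2023), which is of order $t_{\rm hit}\varepsilon^{-1/2}$, where $t_{\rm hit}$ is the maximal hitting time. There only the sum is required to be smooth. For uniformly smooth components, our upper bound can be polynomially smaller.

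For compositional problems with independent samples, see (Lin et al. 2018), (Zhang and Lan 2020) and (Jiang et al. 2026). When $f$ is linear and the samples are independent and uniform, about $M+M^{3/4}\varepsilon^{-1/2}$ gradients suffice (Allen-Zhu 2018). The matching lower bound of (Zhou and Gu 2019) concerns the larger class of mean-square smooth components. The bound of (Woodworth and Srebro 2016) for individually smooth components has $M^{1/2}$ in place of $M^{3/4}$.

Our proofs build on several known ideas.

- The lower bound uses the quadratic of (Nesterov 2004), its division among agents (Arjevani and Shamir 2015), and random rotations (Woodworth and Srebro 2016). The new ingredient is a branching instance, which exploits the small spectral radius of a tree (Kesten 1959).
- The estimator of means draws on soft local times (Popov and Teixeira 2015), capacities of level sets (Maz'ya 2011), and repeated removal of sparse cuts (Kannan, Vempala, and Vetta 2004). Hitting times of large sets were related to mixing by (Oliveira 2012) and (Peres and Sousi 2015).
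- The optimization method applies the accelerated proximal point method (Güler 1992), (Lin, Mairal, and Harchaoui 2015) recursively, with nested reference points as in (Zhou, Xu, and Gu 2020).

**Notation** Vectors carry the Euclidean norm and matrices the Frobenius norm. A prime denotes transposition in inner products, and $\Pi_X$ is the projection onto $X$. We write $\pi(\phi)=\sum_i\pi_i\phi_i$, $\sigma_A=\min\{t\ge0:i_t\in A\}$, and $\Lambda=\lceil\log_2(1/\min_i\pi_i)\rceil$. Constants in $\mathcal O(\cdot)$ and $\asymp$ are universal unless stated otherwise.

## 2 SAMPLING ORACLE, ASSUMPTIONS, AND ALGORITHM

At time $t$ the algorithm observes $i_t$ and may make two queries, each of one of the following kinds:

- At a point $x\in X$, it receives $g_{i_t}(x)$ and $\nabla g_{i_t}(x)\in\Re^{n\times m}$.
- At a point $y\in\Re^m$, it receives $\nabla f_{i_t}(y)$.

**Assumption 1 (Convexity and Smoothness)**

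(i) $X$ is a compact convex subset of the unit ball, and $F$ is convex on $X$.

(ii) On $X$, each $g_i$ and $\nabla g_i$ has norm at most 1, and $\nabla g_i$ is 1-Lipschitz.

(iii) Each $\nabla f_i$ has norm at most 1 and is 1-Lipschitz.

Thus $F$ is 1-Lipschitz and $\nabla F$ is 2-Lipschitz. Other fixed bounds reduce to these by rescaling.

**Assumption 2 (Markov Sampling)** The chain is irreducible, $i_0\sim\pi$, and $\max_i\pi_i\le1/2$. Its transition matrix $P$ is known.

For a fixed $P$, let $T^*(\varepsilon)$ be the least $T$ with the following property. For all $n$, $m$ and $X$, some randomized algorithm that uses only $i_0,\dots,i_T$ returns, on every instance, a point $x\in X$ with $F(x)-F^*\le\varepsilon$ with probability at least $9/10$. We count transitions, not arithmetic operations.

Our algorithm uses the chain through one subroutine, constructed in Section 4.3. Given a function $\phi$ on the states and a bound $b\ge\max_i\|\phi_i\|$, an *estimate with accuracy* $\theta\le1$ approximates $\pi(\phi)$ within $\theta b$, with high probability.

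A *record at $x$ with error $e$* is a triple $(y,G,d)$ such that

$$\|y-g(x)\|\le e,\qquad\|G-\nabla g(x)\|\le e,\qquad\|d-\nabla f(y)\|\le e.$$

Its *gradient* is $G\bar d$, where $\bar d$ is the projection of $d$ onto the unit ball. A *fresh* record is made by estimating $g(x)$, $\nabla g(x)$ and then $\nabla f(y)$. To *move* a record from $x$ to $\tilde x$, we add estimates of $g(\tilde x)-g(x)$ and $\nabla g(\tilde x)-\nabla g(x)$ to $y$ and $G$, obtaining $\tilde y$ and $\tilde G$. We then add an estimate of $\nabla f(\tilde y)-\nabla f(y)$ to $d$. The original record is kept.

The parameters are

$$\ell=\ln\frac1\varepsilon,\quad r=\big\lceil e^{\sqrt{\ell\ln\ell}}\big\rceil,\quad N=12r,\quad\lambda_j=8r^{-2j},\quad\omega_j=\tfrac12(2000r^2)^{-j},$$

and $J$ is the least integer with $\lambda_J\le\varepsilon/4$. Below, $\varphi$ always has the form $\frac c2\|\cdot-z\|^2$ plus a constant.

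---

**Algorithm 1** Nested Proximal Compositional Method

**Input:** any $x_{J+1}\in X$.

1. **For** $j=J,\dots,0$: set $x_j=x_{j+1}$ and $R=2$, and carry out step 2.
2. **While** $R>R_j:=\lambda_J/(r\lambda_j)$: make a fresh record at $x_j$ with accuracy $\omega_J/r$, replace $x_j$ by $\mathrm{HALVE}_j\big(\frac{\lambda_j}2\|\cdot-x_{j+1}\|^2,x_j,R\big)$, and halve $R$.

**Output:** $x_0$.

**Procedure** $\mathrm{HALVE}_j(\varphi,\bar x,R)$, given a record at $\bar x$:

1. If $j=0$, return $\Pi_X(z-G\bar d/c)$.
2. Set $u_0=v_0=\bar x$. **For** $k=1,\dots,N$, carry out steps 3–5.
3. Set $z_k=\frac{k-1}{k+1}u_{k-1}+\frac2{k+1}v_{k-1}$, $p=\bar x$ and $\tilde R=3R$.
4. **While** $\tilde R>R/N^2$: move the record from $\bar x$ to $p$ with accuracy $\omega_j$, replace $p$ by $\mathrm{HALVE}_{j-1}\big(\varphi+\frac{\lambda_{j-1}}2\|\cdot-z_k\|^2,p,\tilde R\big)$, and halve $\tilde R$.
5. Set $v_k=v_{k-1}-\frac k2(z_k-p)$ and $u_k=\frac{k-1}{k+1}u_{k-1}+\frac2{k+1}v_k$.
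6. Return $\Pi_X(u_N)$.

---

## 3 MAIN RESULTS

We first define the quantity that governs $T^*$. Let $A,B$ be disjoint nonempty sets of states. A *passage* from $A$ to $B$ is a pair of times $s<t$ with $i_s\in A$, $i_t\in B$, and no visit to $A\cup B$ in between. The *capacity* $\operatorname{cap}(A,B)$ is the stationary probability that such a passage starts at a given time. The *remoteness* of $A$ is

$$\tau(A)=\max\big\{1/\operatorname{cap}(A,B):\ B\cap A=\emptyset,\ \pi(B)\ge1/3\big\}.$$

It is the longest mean round-trip time between $A$ and a large set. Empty maxima are zero.

A *packing* $\mathcal A$ is a family of disjoint nonempty sets of states. Put

$$\tau(\mathcal A)=\min_{A\in\mathcal A}\tau(A),\qquad\delta(\mathcal A)=\Big(\sum_{A\in\mathcal A}\pi(A)^2\Big)^{1/2},$$

and define

$$\Gamma(\varepsilon)=\max_{\mathcal A:\ \delta(\mathcal A)\ge\varepsilon}\ \tau(\mathcal A)\sqrt{\frac{\delta(\mathcal A)}{\varepsilon}}. \tag{2}$$

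**Theorem 1 (Lower Bound for Every Chain)** Under Assumptions 1–2, for every $\varepsilon>0$,

$$T^*(\varepsilon)\ge\tfrac13\,\Gamma(36000\,\varepsilon).$$

The bound holds already for $m=1$ and $f_i(y)=y$, and with any fixed number of queries per transition.

**Theorem 2 (Upper Bound for Every Chain)** There are universal constants $C,\varepsilon_0>0$ such that, under Assumptions 1–2 and for $\varepsilon\le\varepsilon_0$, Algorithm 1 achieves

$$T^*(\varepsilon)\le\Xi\,\Lambda^2\,\Gamma(\varepsilon/\Xi),\qquad\Xi=\exp\big(C\sqrt{\ell\ln\ell}\big)=\varepsilon^{-o(1)}.$$

The rescaling appears inside $\Gamma$ because $\Gamma$ can jump when $\varepsilon$ drops below the mass of a very remote set. For $\varepsilon\le\min_i\pi_i/36000$ the constraint in (2) is inactive. In that range the theorems say that $T^*(\varepsilon)$ equals

$$\varepsilon^{-1/2}\,\max_{\mathcal A}\ \tau(\mathcal A)\Big(\sum_{A\in\mathcal A}\pi(A)^2\Big)^{1/4}$$

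within a factor $\Lambda^2\varepsilon^{-o(1)}$.

Packings cannot be replaced by single sets in (2). Under independent uniform sampling, single sets give only $M^{1/2}\varepsilon^{-1/2}$, whereas the packing of all singletons gives $M^{3/4}\varepsilon^{-1/2}$. Our last theorem shows that no choice of order improves on this.

**Theorem 3 (Freely Chosen Components)** Let $\pi$ be uniform on $M\ge2$ states, and let $\varepsilon\le M^{-1/2}/36000$. Suppose that the algorithm may choose each $i_t$ adaptively. It still needs $\Omega(M^{3/4}\varepsilon^{-1/2})$ steps to minimize a convex average of $M$ scalar functions that satisfy Assumption 1(ii).

## 4 PROOF OF THE COMPLEXITY BOUNDS

We begin with two facts about passages. We then prove the lower bounds, construct the estimator, and analyze Algorithm 1. Auxiliary symbols are local to each subsection.

### 4.1 Preliminaries

The chain *watched on* $W$ is obtained by deleting all times at which $i_t\notin W$. It is an irreducible Markov chain with stationary distribution $\pi(\cdot\mid W)$. The following facts are standard.

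**Lemma 1 (Capacities)**

(a) The capacity is symmetric and is unchanged by time reversal. It is monotone and subadditive in each argument. For the chain watched on $W\supseteq A\cup B$, it equals $\operatorname{cap}(A,B)/\pi(W)$.

(b) The expected number of passages from $A$ to $B$ within $[0,T]$ is at most $T\operatorname{cap}(A,B)$.

(c) $\min_{i\in B}\mathbf E_i\sigma_A\le1/\operatorname{cap}(A,B)\le\max_i\mathbf E_i\sigma_A+\max_i\mathbf E_i\sigma_B$.

*Proof.* Part (b) follows from stationarity. By the ergodic theorem, the capacity is the long-run frequency of passages. Passages in the two directions alternate, and time reversal exchanges them. There is one passage from $A$ to $B$ for each excursion from $A$ that meets $B$, which gives monotonicity and subadditivity in $B$. Watching the chain on $W$ keeps all passages and multiplies the elapsed time by $\pi(W)$. This proves (a).

For (c), cut the trajectory into round trips from $B$ to $A$ and back. Each contains one passage from $A$ to $B$. Their conditional mean lengths lie between the two stated bounds, and their conditional second moments are bounded. The strong law for martingales gives (c). ■

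Now fix pairs of disjoint sets $(A_l,B_l)$, indexed by *letters* $l$, and a probability vector $(p_l)$. A sequence $i_0,\dots,i_T$ *reads* the word $l_1\cdots l_k$ if there are times

$$s_1<t_1\le s_2<t_2\le\cdots\le s_k<t_k\le T,\qquad i_{s_j}\in A_{l_j},\quad i_{t_j}\in B_{l_j}.$$

**Lemma 2 (Reading a Random Word)** Fix any sequence $i_0,\dots,i_T$. Let $n_l$ be its number of passages from $A_l$ to $B_l$, and let $\bar n=\sum_lp_ln_l$. For a word with independent letters of law $p$, the longest prefix that the sequence reads has expected length at most $4\bar n+2$.

*Proof.* Let $a_0=0$. Let $a_{j+1}$ be the first time $t\le T$ at which the letters having a passage within $[a_j,t]$ have total probability at least $1/2$. Suppose that $a_1,\dots,a_K$ exist and no further one does, and put $a_{K+1}=T+1$. Different intervals $[a_j,a_{j+1}]$ contain different passages, so $K\le2\bar n$.

Read the word greedily. If the current time lies in $[a_j,a_{j+1})$, the next letter is completed before $a_{j+1}$ with probability less than $1/2$. Hence the expected number of letters begun in this interval is at most 2. The total is at most $2(K+1)$. ■

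### 4.2 Lower Bounds

**Proof of Theorem 1.** Fix a packing $\{A_l\}$ with $\delta=\delta(\mathcal A)\ge36000\varepsilon$ and $h=\tau(\mathcal A)>0$. Choose $B_l$ disjoint from $A_l$ with $\pi(B_l)\ge1/3$ and $\operatorname{cap}(A_l,B_l)\le1/h$. Put $p_l=\pi(A_l)^2/\delta^2$.

Let $L$ be the largest odd integer smaller than $\sqrt{\delta/(40\varepsilon)}$. Then

$$L\ge28\sqrt{\delta/(36000\varepsilon)}\ge28. \tag{3}$$

We show that every algorithm with $T\le hL/64$ fails on some instance with probability greater than $1/10$. By (3), this proves the theorem.

*Step 1: the tree.* Build a tree with levels $1,\dots,L$ and root $o$ at level 1. A node at an odd level below $L$ has one child for each letter $l$. A node at an even level has a single child, and the edge to that child repeats the letter of the preceding edge.

For a state $i$ and an edge $e$ with letter $l$, define

$$b_i(e)=\begin{cases}\mathbf 1\{i\in A_l\}&\text{if $e$ leaves an odd level},\\[2pt] \dfrac{\delta}{\pi(B_l)}\mathbf 1\{i\in B_l\}&\text{if $e$ leaves an even level}.\end{cases}$$

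Each state lies in at most one $A_l$. The edges with $b_i(e)>0$ therefore form two matchings, with weights at most 1 and at most 3 respectively.

A word with independent letters of law $p$ defines a random path $v_1,\dots,v_L$ from the root to a leaf. Let $\mu(v)$ be the probability that this path contains $v$. For an edge $e=(u,v)$ from parent to child,

$$\sum_i\pi_ib_i(e)=\delta c_e,\qquad c_e=\sqrt{\mu(v)/\mu(u)}.$$

For a vector $\xi$ indexed by the nodes, write $\xi_v=\sqrt{\mu(v)}\,w_v$ and define

$$\begin{aligned}q(\xi)&=\|\xi\|^2-\sum_{e=(u,v)}c_e\xi_u\xi_v-L^{-1/2}\xi_o\\&=\mathbf E_{\rm path}\Big[\sum_{k=1}^Lw_{v_k}^2-\sum_{k=1}^{L-1}w_{v_k}w_{v_{k+1}}-L^{-1/2}w_{v_1}\Big].\end{aligned} \tag{4}$$

The bracket is Nesterov's tridiagonal quadratic. In particular, the quadratic part of $q$ is positive definite. When only the first $D$ variables may be nonzero, the minimum of the bracket is $-\frac1{2L}\big(1-\frac1{D+1}\big)$.

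The choice $w_v=L^{-1/2}\big(1-\frac k{L+1}\big)$ on level $k$ minimizes all the brackets at once. The resulting minimizer $\xi^*$ has norm at most 1.

Let $\mathcal R$ be a subtree containing the root, and let $D$ be the number of nodes of the random path that lie in $\mathcal R$. Call $\mathcal R$ *shallow* if $\mathbf E_{\rm path}D+1\le(L+1)/2$. If $\xi$ is supported on a shallow subtree, Jensen's inequality gives

$$q(\xi)-q(\xi^*)\ge\frac1{2L}\Big(\frac1{\mathbf E_{\rm path}D+1}-\frac1{L+1}\Big)\ge\frac1{4L^2}. \tag{5}$$

*Step 2: the instance.* Fix a smooth $\chi_0:\Re\mapsto[0,1]$ that is 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. For small $\eta>0$, put

$$\chi(\rho)=\chi_0\big(\eta\ln(\rho/\eta)\big),\qquad\psi(s,t)=st\,\chi\big(\sqrt{s^2+t^2}\big).$$

The function $\psi$ vanishes on the disc of radius $\eta_0=\eta e^{-1/\eta}$, and $|\psi(s,t)-st|\le\eta^2$. The first two derivatives of $\chi$ are $\mathcal O(\eta/\rho)$ and $\mathcal O(\eta/\rho^2)$, so

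$$\nabla^2\psi=\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}+\mathcal O(\eta). \tag{6}$$

Let $\{U_v\}$ be a uniformly random orthonormal system in $\Re^n$, indexed by the nodes. Put $\xi_v=U_v'x$. Let $X$ be the unit ball, let $f_i(y)=y$, and let

$$g_i(x)=\frac18\Big(\delta\|x\|^2-\delta L^{-1/2}\xi_o-\sum_{e=(u,v)}b_i(e)\,\psi(\xi_u,\xi_v)\Big).$$

With the tree fixed, we take $\eta$ small enough for the following three properties.

First, Assumption 1(ii) holds. By (6) and the two matchings, the Hessian of $8g_i$ has operator norm at most $2+4+\mathcal O(\eta)\le7$. Also $g_i(0)=0$ and $\|8\nabla g_i(0)\|\le1$.

Second, $F$ is convex. Take a direction $a$ and put $a_v=U_v'a$. By (6), the second derivative of $8F/\delta$ along $a$ is at least

$$2\sum_va_v^2-2\sum_{e=(u,v)}c_e|a_u||a_v|-\mathcal O(\eta)\sum_{e=(u,v)}(a_u^2+a_v^2).$$

This is nonnegative for small $\eta$, because the quadratic part of $q$ is positive definite.

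Third, if $\mathcal R$ is shallow, $x\in X$, and $|\xi_v|\le\eta$ for all $v\notin\mathcal R$, then

$$F(x)-F^*\ge\frac\delta8\cdot\frac1{5L^2}>\varepsilon. \tag{7}$$

This follows from (5), from $\|x\|\ge\|\xi\|$, and from the uniform convergence of $\psi(s,t)$ to $st$ as $\eta\to0$.

*Step 3: what the algorithm learns.* Let $\mathcal R_{-1}=\{o\}$. Obtain $\mathcal R_t$ from $\mathcal R_{t-1}$ by adding children along edges with $b_{i_t}(e)>0$ for as long as possible. An edge with $b_{i_t}(e)>0$ then has either both endpoints in $\mathcal R_t$ or neither.

Consider a truncated oracle that, at time $t$, omits from $g_{i_t}$ all edges outside $\mathcal R_t$. It agrees with the true oracle at any $x$ satisfying

$$|U_v'x|<\eta_0/2\qquad\text{for all }v\notin\mathcal R_t. \tag{8}$$

In a run against the truncated oracle, $U_v$ need not be drawn until $v$ enters $\mathcal R_t$. Given the history, the undrawn vectors are uniform in the orthogonal complement of the drawn ones. If the tree has $n_0$ nodes, every query $x$ made at time $t$ therefore satisfies $\mathbf E[(U_v'x)^2\mathbf 1\{v\notin\mathcal R_t\}]\le1/(n-n_0)$. The same holds for the output, with $t=T$.

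For large $n$, Chebyshev's inequality and a union bound show that (8) holds for all queries and for the output with probability at least $0.99$. On that event the true and truncated runs coincide.

*Step 4: the revealed tree is shallow.* Suppose that the longest prefix of a word read by the trajectory has length $k$. Then the path of that word has at most $2k+2$ nodes in $\mathcal R_T$. Lemma 2 gives

$$\mathbf E_{\rm path}D+1\le8\bar n+7.$$

By Lemma 1(b), $\mathbf E\bar n\le T/h\le L/64$. So $\bar n\le L/32$ with probability at least $1/2$. In that case $8\bar n+7\le L/4+7\le(L+1)/2$, and $\mathcal R_T$ is shallow.

By (7), the algorithm fails with probability at least $0.49$. Hence it does so for some fixed choice of $\{U_v\}$. ■

**Proof of Theorem 3.** Use the same construction with $A_l=\{l\}$ and $B_l$ its complement. Then $\delta=M^{-1/2}$ and $p_l=1/M$. Steps 1–3 apply to adaptively chosen indices without change. Every sequence of indices has $\bar n\le T/M$, so Step 4 applies with $h=M$. Thus $T>ML/64$ is necessary, and (3) gives the claim. ■

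### 4.3 Estimating a Bounded Mean

Define

$$H(\delta)=\max\{\tau(\mathcal A):\delta(\mathcal A)\ge\delta\}.$$

Since $\max_i\pi_i\le1/2$, some set has mass in $[1/3,2/3]$. Hence $H(\delta)\ge1$ for $\delta\le1/3$.

We show that about $H(\delta)$ transitions suffice to estimate a bounded mean within about $\delta$. The idea is to divide the states into strata that can be sampled at different rates.

A pair $\emptyset\ne A\subseteq V\subseteq W$ is *tight in* $W$ if $\pi(V)\le\min\{2\pi(A),\pi(W)/2\}$. We call $W$ *$(h,a)$-regular* if every such pair satisfies

$$\operatorname{cap}(A,W\setminus V)\ge\frac1h\min\Big\{1,\frac{\pi(A)}a\Big\}. \tag{9}$$

**Lemma 3 (Sampling a Regular Set)** Let $W$ be $(h,a)$-regular with $a\le1/4$. From any initial state in $W$, and for any vector-valued $\phi$, one can form an unbiased estimate of $\sum_{i\in W}\pi_i\phi_i$ with variance at most $a\sum_{i\in W}\pi_i\|\phi_i\|^2$. It evaluates $\phi$ only at the current state. In expectation it uses $\mathcal O(h\Lambda^2)$ steps of the chain watched on $W$.

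*Proof.* By Lemma 1(a), the watched chain satisfies (9) with its own stationary distribution and capacities. We may therefore assume that $W$ is the whole state space, and multiply the final estimate by $\pi(W)$.

Put $k=1/a$. Call $\rho$ a *test function* if $0\le\rho\le k$ and $\pi(\rho)\le1$. Define the norm $\|z\|_*=\max_\rho\pi(\rho|z|)$, with the maximum taken over test functions.

*Step 1: the fundamental matrix.* Let $Z(i,j)=\mathbf E_\pi\sigma_j-\mathbf E_i\sigma_j$. We use the following standard facts; see (Aldous and Fill 2002), Section 2.2.

- The rows and columns of $Z$ have $\pi$-mean zero.
- $(I-P)Z(\cdot,j)=\mathbf 1_j/\pi_j-1$.
- The corresponding matrix for the reversed chain is the transpose of $Z$.

We claim that every row or column $z$ of $Z$ satisfies

$$\|z\|_*\le\zeta:=8h\Lambda. \tag{10}$$

Let $z=Z(\cdot,j)$. Take $u<\tilde u$ such that $A=\{z\ge\tilde u\}$ and $B=\{z\le u\}$ are nonempty. The inequality $\mathbf E_i\sigma_j\le\mathbf E_i\sigma_A+\max_{l\in A}\mathbf E_l\sigma_j$ gives $\mathbf E_i\sigma_A\ge\tilde u-u$ for $i\in B$. By Lemma 1(c),

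$$\tilde u-u\le1/\operatorname{cap}(\{z\ge\tilde u\},\{z\le u\}). \tag{11}$$

By Lemma 1(a), this also holds for the rows, and with $-z$ in place of $z$.

Let $u_1$ be a median of $z$. For $l\ge2$, let $u_l$ be the largest $u$ with $\pi(z\ge u)\ge2^{-l}$. Then $\pi(z>u_l)\le2^{-l}$ and $u_{\Lambda+1}=\max z$, so

$$(z-u_1)_+\le\sum_{l=1}^{\Lambda}(u_{l+1}-u_l)\mathbf 1\{z>u_l\}.$$

If $u_{l+1}>u_l$, the pair $\{z\ge u_{l+1}\}\subseteq\{z>u_l\}$ is tight. By (9) and (11),

$$u_{l+1}-u_l\le\frac{2h}{\min\{1,k2^{-l}\}}.$$

The indicator $\mathbf 1\{z>u_l\}$ has norm at most $\min\{1,k2^{-l}\}$. Therefore $\|(z-u_1)_+\|_*\le2h\Lambda$.

Applying the same argument to $-z$ yields $\|z-u_1\|_*\le4h\Lambda$. Since $\pi(z)=0$, we also have $|u_1|\le4h\Lambda$. This proves (10).

*Step 2: every state accumulates sampling density.* Let $s=8\zeta/k$. Observe the chain after independent geometric gaps, with values in $\{0,1,\dots\}$ and mean $s$. The observations $Y_0,Y_1,\dots$ form a chain with transition matrix $Q=(I+s(I-P))^{-1}$. Note that $I-Q=sQ(I-P)$.

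Put $q_j(i)=Q(i,j)/\pi_j>0$. Then $\pi(q_j)=1$ and

$$q_j-1=s^{-1}(I-Q)Z(\cdot,j).$$

The adjoint of $Q$ in $L^2(\pi)$ maps test functions to test functions, so $Q$ does not increase $\|\cdot\|_*$. By (10), $\|q_j\|_*\le1+k/4\le k/2$.

Testing against $k\mathbf 1\{q_j>k\}$ gives $\pi(q_j\mathbf 1\{q_j>k\})\le1/2$. Consequently $\rho_j=\min\{q_j,k\}$ is a test function with $\pi(\rho_j)\ge1/2$.

Let $w(i)=\sum_l\pi_lZ(i,l)\rho_j(l)$. By (10), $|w|\le\zeta$. The function $v=w/s+\rho_j$ has oscillation at most $2k$, and it satisfies $(I-Q)v=\rho_j-\pi(\rho_j)$. Thus

$$v(Y_t)+\sum_{u<t}\big(\rho_j(Y_u)-\pi(\rho_j)\big)$$

is a martingale.

Let $\nu_j$ be the first $t$ with $\sum_{u<t}\rho_j(Y_u)\ge k$. Up to and including that time, this sum is at most $2k$. Optional stopping gives $\mathbf E\nu_j\le8k$ from every initial state.

By the Markov property, $\mathbf P(\nu_j>l\lceil16k\rceil)\le2^{-l}$. A union bound shows that $\nu=\max_j\nu_j$ has mean $\mathcal O(k\Lambda)$. By Wald's identity, the first $\nu$ gaps take $s\,\mathbf E\nu=\mathcal O(h\Lambda^2)$ transitions in expectation.

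*Step 3: the estimator.* Put

$$c_t(j)=\min\Big\{1,\frac1k\sum_{u<t}\rho_j(Y_u)\Big\},\qquad\alpha_t(j)=c_{t+1}(j)-c_t(j).$$

The numbers $\alpha_t(j)$ are determined by $Y_0,\dots,Y_t$. They satisfy $0\le\alpha_t(j)\le q_j(Y_t)/k$ and $\sum_{t<\nu}\alpha_t(j)=1$. Define

$$\hat\phi=\sum_{t<\nu}\frac{\alpha_t(Y_{t+1})}{q_{Y_{t+1}}(Y_t)}\,\phi_{Y_{t+1}}.$$

Given $Y_0,\dots,Y_t$, term $t$ has mean $\sum_j\pi_j\alpha_t(j)\phi_j$. Its conditional second moment is at most $k^{-1}\sum_j\pi_j\alpha_t(j)\|\phi_j\|^2$.

The conditional means add up to exactly $\pi(\phi)$. Hence $\hat\phi-\pi(\phi)$ is a sum of martingale differences with total variance at most $k^{-1}\pi(\|\phi\|^2)$. ■

**Lemma 4 (Stratified Estimation)** Let $0<\delta\le\beta\le1/\max\{32,\log_2(1/\delta)\}$ and $0<\gamma\le1/2$. There is a set $W$, depending only on $P,\delta,\beta$, with $\pi(W)\ge1-8\beta$ and the following property. From any initial state, and for any $\phi$ with $\max_i\|\phi_i\|\le1$, one can estimate $\pi(\phi)$ within $18\delta/\sqrt\beta$ with probability at least $1-\gamma$. The expected number of visits to $W$ during the procedure is

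$$\mathcal O\big(H(\delta)\Lambda^2\beta^{-1}\ln(1/\gamma)\big).$$

*Proof.* Put $h=2H(\delta)$ and $a_j=2^{-j}\delta$. Let $K$ be the largest integer with $a_K\ge\delta^2/\beta$. Then $0\le K\le1/\beta$.

Start with the whole state space as the current set, and run stages $j=0,\dots,K$. During stage $j$, as long as the current set is not $(h,a_j)$-regular, choose a tight pair $A\subseteq V$ that violates (9) and delete $V$. Call $A$ the *core* of this deletion. Let $W_j$ be the set left after stage $j$, and let $W=W_K$.

We claim that, as long as the current set has mass at least $1/3$,

$$\text{the mass deleted in stage $j$ is at most }2(a_j+\delta^2/a_j). \tag{12}$$

To see this, arrange the cores of stage $j$ in groups. A core of mass at least $a_j$ forms a group by itself. Merge the smaller cores into groups of mass in $[a_j,2a_j)$, leaving a remainder of mass less than $a_j$.

By monotonicity and subadditivity, the capacity between any group and the current set is less than $2/h$. Every group therefore has remoteness greater than $H(\delta)$. The groups are disjoint, so the definition of $H$ forces their squared masses to sum to less than $\delta^2$. Their total mass is thus at most $\delta^2/a_j$. Each deletion has at most twice the mass of its core, and (12) follows.

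The bounds (12) sum to at most $4\delta+4\beta\le8\beta\le1/4$. A single deletion at most halves the current mass. So a current set of mass at least $3/4$ has mass at least $3/8$ after the next deletion, and (12) then shows that this mass is still at least $3/4$. By induction, (12) holds throughout, and $\pi(W)\ge1-8\beta$.

We now estimate the strata one after another.

- The complement of $W_0$ has mass at most $4\delta$. We ignore it.
- For $j<K$, the stratum $W_j\setminus W_{j+1}$ has mass at most $8\delta^2/a_j$. Apply Lemma 3 on $W_j$ to $\phi$ times the indicator of this stratum. The variance is at most $8\delta^2$.
- Apply Lemma 3 on $W_K$ to $\phi$. The variance is at most $a_K<2\delta^2/\beta$.

Each run begins when the chain enters the relevant $W_j$. The errors of the runs are conditionally centered. The sum of the estimates therefore has mean squared error at most

$$16\delta^2+8K\delta^2+2\delta^2/\beta\le11\delta^2/\beta.$$

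Since $W\subseteq W_j$, the expected number of visits to $W$ is $\mathcal O((K+1)h\Lambda^2)$.

Finally, we use the majority device of (Nemirovski and Yudin 1983). Put $e_0=6\delta/\sqrt\beta$ and repeat the construction $\mathcal O(\ln(1/\gamma))$ times. Each result is within $e_0$ of $\pi(\phi)$ with conditional probability at least $2/3$. By Azuma's inequality, more than half of the results are that close with probability at least $1-\gamma$. On that event, some result is within $2e_0$ of more than half of the results, and any such result has error at most $3e_0$. We return one. ■

### 4.4 Upper Bound

We first analyze Algorithm 1 on the event that every estimate has its prescribed accuracy. On this event, Assumption 1 gives three facts.

- A fresh record with accuracy $\theta$ has error $\theta$.
- A move from $x$ to $\tilde x$ adds at most $2\theta\|\tilde x-x\|$ to the error, because $\|\tilde y-y\|\le2\|\tilde x-x\|$.
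- The gradient of a record with error $e$ is within $3e$ of $\nabla F(x)$.

**Lemma 5 (Contraction of HALVE)** Let $\varphi$ have coefficient $c\ge\lambda_j$, and let $x^*$ minimize $F+\varphi$ over $X$. Suppose that $\|\bar x-x^*\|\le R$ and that the record at $\bar x$ has error at most $\omega_jR$. Then $\mathrm{HALVE}_j(\varphi,\bar x,R)$ returns a point of $X$ within $R/2$ of $x^*$.

*Proof.* We use induction on $j$. For $j=0$ we have $x^*=\Pi_X(z-\nabla F(x^*)/c)$ and $c\ge8$. The returned point is therefore within $(2R+3R/2)/8\le R/2$ of $x^*$.

For $j\ge1$, put $\lambda=\lambda_{j-1}=r^2\lambda_j$ and consider the Moreau envelope

$$\Psi(w)=\min_{x\in X}\Big\{F(x)+\varphi(x)+\frac\lambda2\|x-w\|^2\Big\}.$$

Let $p^*(w)$ attain this minimum. The function $\Psi$ is convex, and its gradient $\lambda(w-p^*(w))$ is $\lambda$-Lipschitz. The map $p^*$ is nonexpansive and fixes $x^*$. Strong convexity of $F+\varphi$ gives

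$$\Psi(w)-\Psi(x^*)\ge\frac{\lambda_j}4\|w-x^*\|^2. \tag{13}$$

Steps 3 and 5 are accelerated gradient steps on $\Psi$, with gradient error $e_k=\lambda(p^*(z_k)-p)$. We track these errors as in (Schmidt, Le Roux, and Bach 2011). Put $a_k=k/(2\lambda)$, $S_k=k(k+1)/(4\lambda)$, and

$$E_k^2=2S_k\big(\Psi(u_k)-\Psi(x^*)\big)+\|v_k-x^*\|^2.$$

Smoothness, convexity and the inequality $\lambda a_k^2\le S_k$ imply

$$S_k\Psi(u_k)\le S_{k-1}\Psi(u_{k-1})+a_k\Psi(x^*)+a_k\nabla\Psi(z_k)'(v_k-x^*)+\tfrac12\|v_k-v_{k-1}\|^2.$$

Substituting $a_k\nabla\Psi(z_k)=v_{k-1}-v_k-a_ke_k$ gives $E_k^2\le E_{k-1}^2+2a_k\|e_k\|E_k$. Hence

$$E_k\le E_{k-1}+2a_k\|e_k\|. \tag{14}$$

We show by induction on $k$ that $\|e_k\|\le\lambda R/N^2$ and $E_k\le2R$. Initially $E_0\le R$. Suppose that the claims hold before step $k$. The point $z_k$ is a convex combination of $v_0,\dots,v_{k-1}$, so it lies within $2R$ of $x^*$. Thus $\|p^*(z_k)-\bar x\|\le3R$.

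Consider a pass through step 4 that begins with $\|p-p^*(z_k)\|\le\tilde R$. Then $\|p-\bar x\|\le6R$, so the moved record has error at most

$$13\,\omega_jR\le\omega_{j-1}R/N^2\le\omega_{j-1}\tilde R.$$

By the induction hypothesis on $j$, the pass preserves the inequality $\|p-p^*(z_k)\|\le\tilde R$. At the end of the loop we obtain $\|e_k\|\le\lambda R/N^2$. Now (14) gives $E_k\le R+\frac{k(k+1)}{2N^2}R\le2R$.

It follows that $\Psi(u_N)-\Psi(x^*)\le8\lambda R^2/N^2$. By (13), $\|u_N-x^*\|^2\le32r^2R^2/N^2\le R^2/4$. Projection onto $X$ does not increase this distance. ■

**Proof of Theorem 2.** *Step 1: accuracy.* The ratio $\omega_j/\lambda_j$ decreases with $j$, so $\omega_J/r\le\omega_jR_j$. Lemma 5 therefore applies to every call made by Algorithm 1.

Let $x_j^*$ minimize $F+\frac{\lambda_j}2\|\cdot-x_{j+1}\|^2$ over $X$, and let $m_j$ be the minimum value. Then $\|x_j-x_j^*\|\le R_j$. We have $m_J\le F^*+2\lambda_J$ and

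$$m_{j-1}\le F(x_j^*)+\frac{\lambda_{j-1}}2R_j^2\le m_j+\frac{\lambda_J^2}{2\lambda_j}.$$

Summing gives $m_0\le F^*+3\lambda_J$. Since $F$ is 1-Lipschitz,

$$F(x_0)\le m_0+R_0\le F^*+4\lambda_J\le F^*+\varepsilon.$$

*Step 2: the number of estimates.* In the rest of the proof, $\Xi$ denotes a factor $\exp\mathcal O(\sqrt{\ell\ln\ell})$ that may change from line to line. We have $J=\mathcal O(\sqrt{\ell/\ln\ell})$ and $r^{2J}\le32r^2/\varepsilon$. Hence $r$, $2000^J$ and $(\mathcal O(\ln r))^J$ are all at most $\Xi$.

Put $\beta=\ell^{-2}$. We implement an estimate with accuracy $\theta$ by Lemma 4, with $\delta=\beta\theta/18$. The hypotheses of the lemma hold for all the accuracies used, provided that $\varepsilon_0$ is small. Each estimate starts at a new time step, so two queries per step suffice.

The values of $\delta$ that occur are

$$\delta_j=\frac{\beta\omega_j}{18}\ge\frac{r^{-2j}}\Xi\quad(1\le j\le J),\qquad\bar\varepsilon=\frac{\beta\omega_J}{18r}\in[\varepsilon/\Xi,\varepsilon].$$

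Each stage of Algorithm 1 makes $\mathcal O(\ell)$ fresh records and calls. A call of $\mathrm{HALVE}_j$ with $j\ge1$ makes $\mathcal O(r\ln r)$ moves with accuracy $\omega_j$, and equally many calls of $\mathrm{HALVE}_{j-1}$. These counts do not depend on the data.

The number of estimates with parameter $\delta_j$ is therefore at most

$$\Xi\,r^{J-j}\le\Xi\sqrt{\delta_j/\varepsilon}, \tag{15}$$

and the number with parameter $\bar\varepsilon$ is at most $\Xi$. Take $1/\gamma$ to be 50 times the total number of estimates. Then $\ln(1/\gamma)=\mathcal O(\ell)$, and all the estimates succeed with probability at least $49/50$.

*Step 3: the number of transitions.* Let $\bar W$ be the intersection of the $J+1$ sets supplied by Lemma 4. Its complement has mass at most $8\beta(J+1)\le1/100$.

By (2), $H(\delta)\le\Gamma(\bar\varepsilon)\sqrt{\bar\varepsilon/\delta}$ for $\delta\ge\bar\varepsilon$. Combining this with (15) and Lemma 4, the expected number of visits to $\bar W$ during the whole run is at most

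$$\bar T=\Xi\,\Lambda^2\,\Gamma(\bar\varepsilon).$$

Stop the algorithm at time $T=\lceil100\bar T\rceil$. If it has not finished, one of two events has occurred. Either the run has visited $\bar W$ at least $50\bar T$ times, or at least half of $i_0,\dots,i_T$ lie outside $\bar W$. By Markov's inequality and stationarity, each event has probability at most $1/50$.

The total failure probability is at most $3/50<1/10$. Since $\Gamma$ is nonincreasing and $\bar\varepsilon\ge\varepsilon/\Xi$, the theorem follows. ■

## 5 APPLICATION IN NETWORK OPTIMIZATION: SAMPLING BY A RANDOM WALK

Suppose that the components are stored at the nodes of a network and are visited by a moving token, as in (Johansson, Rabi, and Johansson 2009). Then $T^*$ counts the steps of the token. To evaluate $\Gamma$, we use the fact that every packing $\mathcal A$ contains a set of mass at least $\delta(\mathcal A)^2$.

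First consider an aperiodic chain with total variation mixing time $t_{\rm mix}$. The function $\sum_{t\ge0}(P^t\mathbf 1_A-\pi(A))$ is bounded by $\mathcal O(t_{\rm mix})$. Optional stopping then gives $\pi(A)\mathbf E_i\sigma_A=\mathcal O(t_{\rm mix})$. By Lemma 1(c), $\tau(A)=\mathcal O(t_{\rm mix}/\pi(A))$, and so

$$\Gamma(\varepsilon)=\mathcal O(t_{\rm mix}\,\varepsilon^{-2}).$$

This corresponds to the error rate $T^{-1/2+o(1)}$, compared with $T^{-1/6}$ in (Wang and Liu 2016). Their method needs less information, since it does not use $P$ or differences of samples.

For particular chains, the mixing bound can be far too large. The table below holds for large $M$ and for $\varepsilon$ below a constant. The constants may depend on $d$.

| Sampling scheme | Order of $\Gamma(\varepsilon)$ |
|---|---|
| Independent and uniform | $\min\{\varepsilon^{-2},\ M^{3/4}\varepsilon^{-1/2}\}$ |
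| Deterministic cyclic order | $M\varepsilon^{-1/2}$ |
| Random walk on a cycle | $M^2\varepsilon^{-1/2}$ |
| Random walk on a torus of dimension $d\ge3$ | $\min\{M^{2/d}\varepsilon^{-2+4/d},\ M^{3/4}\varepsilon^{-1/2}\}$ |

For independent sampling, $1/\operatorname{cap}(A,B)=1/\pi(A)+1/\pi(B)$. The maximum in (2) is attained, up to constants, by sets of mass about $\max\{\varepsilon^2,1/M\}$. For the two cycles, Lemma 1(c) gives the upper bounds, and a pair of opposite arcs attains them.

On the torus, $\operatorname{cap}(A,B)$ is the least Dirichlet energy $\mathcal E(\phi)$ of a function equal to 1 on $A$ and to 0 on $B$. The Sobolev inequality

$$\|\phi-\pi(\phi)\|^2_{L^{2d/(d-2)}(\pi)}\le C_dM^{2/d}\mathcal E(\phi)$$

gives $\tau(A)=\mathcal O(M^{2/d}\pi(A)^{2/d-1})$. A piecewise linear cutoff shows that small cubes attain this order, and disjoint cubes of one size fill a constant fraction of the torus. Since $2/d-1+1/4<0$, the maximizing cubes again have mass about $\max\{\varepsilon^2,1/M\}$.

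In three dimensions and for $\varepsilon\le M^{-1/2}$, the coefficient of $\varepsilon^{-1/2}$ is thus about $M^{3/4}$. Computing each gradient by covering the network gives the coefficient $M$, up to logarithms. Running an optimal method for independent samples, and waiting one mixing time per sample, gives $M^{17/12}$.

Our last example shows that the usual parameters of a chain do not determine the complexity. Fix $b\ge2$ and a set $S$ of $s$ slow nodes, with $1\le s\le M/4$. Put $w_i=1/b$ on $S$ and $w_i=1$ elsewhere, and let $P(i,j)=w_iw_j/M$ for $j\ne i$. For every $s$, the stationary distribution is uniform, the mixing time has order $b$, and the maximal hitting time has order $bM$.

This chain redraws its state with probabilities proportional to $w$, at a long-run rate of order one. Hence $\tau(A)\asymp M/w(A)$ when $\pi(A)\le2/3$. If $c\ge1/b$ is the largest value of $w(A)$ in a packing, then

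$$M^2\delta(\mathcal A)^2\le2\big(sbc+M\lfloor c\rfloor\big).$$

It follows that, for $\varepsilon\le1/M$, the maximum in (2) is attained up to constants either by the singletons of $S$ or by all singletons. Thus

$$\Gamma(\varepsilon)\asymp\big(b\,M^{1/2}s^{1/4}+M^{3/4}\big)\,\varepsilon^{-1/2}.$$

When $b\ge M^{1/4}$, varying $s$ changes this quantity by a factor of order $M^{1/4}$, while the mixing and hitting times keep their orders.

## 6 SUMMARY

We have shown that a single packing quantity $\Gamma$ determines the dimension-free sample complexity of convex compositional optimization along a known finite Markov chain. A tree of words gives the lower bound. Stratified estimation, combined with a nested proximal method, gives the upper bound. Three questions remain open: whether the factor $\varepsilon^{-o(1)}$ can be removed, how the complexity changes when $P$ is unknown, and whether the lower bound persists in moderate dimension.
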